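# A de Finetti Inequality for Random Fields and Almost Sure Convergence of the k-NN Regression Estimate without Mixing Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove that a sample from a random field looks, to every statistic that ignores the order of the observations, like an i.i.d. sample from one random distribution. The probability of a symmetric event in either model is at most a constant times a fixed power of its probability in the other, for every sample size. The theorem holds for Markov fields of bounded degree with conditional densities bounded above and below, and for Gibbs fields with summable interactions at every temperature. It needs neither mixing nor stationarity. We bound the cost of replacing the random distribution by the marginal one, and we obtain almost sure convergence, rates and limit laws for the k-nearest neighbor regression estimate.

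**Keywords:** Nonparametric regression, random fields, k-nearest neighbor estimator, de Finetti theorem, contiguity, phase transition.

## Introduction.

Most nonparametric regression estimates do not use the order of the data, and most of their theory concerns i.i.d. samples. Stone (1977) proved that the k-NN estimate is universally consistent when $k\to\infty$ and $k/n\to0$. Devroye et al. (1994) obtained an exponential inequality and almost sure convergence. Mack (1981) studied the limit law at a point.

For dependent data, such results are usually recovered one estimate at a time under a mixing condition. Al-shakh, Deribati and Younso (2022) treated the k-NN estimate for $\beta$-mixing sequences with $k/\sqrt n\to\infty$, and proposed random fields as the next case. The spatial results of Tran (1990), Biau and Cadre (2004) and Hallin et al. (2004) also assume mixing rates. These assumptions can fail for the simplest lattice models, because a local interaction can create dependence at all distances. Ergodicity alone is not a sufficient replacement (Nobel (1999)). For coding and pseudo-likelihood estimates, Besag (1974), Comets (1992) and Chatterjee (2007) avoided mixing by using conditional laws.

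Other works compare whole samples. Neumann (1998) coupled a weakly dependent time series with an i.i.d. sample so that the two sets of values nearly coincide. Harchaoui et al. (2020) proved a contiguity theorem for independent pairs whose pairing is forgotten. The closest result to ours is that of Han and Niles-Weed (2024). They bounded, uniformly in $n$, the $\chi^2$ divergence between shuffled independent observations with different laws and an i.i.d. sample. We allow the observations to interact.

Our theorem is also related to finite forms of de Finetti's theorem. Diaconis and Freedman (1980) approximate the law of $o(n)$ coordinates of an exchangeable sample. The inequality of Christandl et al. (2009) concerns all coordinates, but needs a finite alphabet and loses a power of $n$. Eldan (2018) and Austin (2019) approximate Gibbs measures of mean-field type by mixtures of product measures. Our inequality concerns all $n$ coordinates, includes lattice models, and has constants independent of $n$ and of the state space.

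## STUDY PROBLEM:

Which part of the i.i.d. theory remains true for a random field that may have long-range dependence or several phases?

## OBJECTIVES:

We seek one inequality that carries i.i.d. results over to such fields, for all symmetric statistics together. We then apply it to the k-NN regression estimate.

## MATERIAL AND METHODS.

## 1. Nearest neighbor regression estimate:

Let $V$ be a finite or countable set of sites. Let $Z=(Z_v)_{v\in V}$ take its values in a standard Borel space $E$, equipped with a probability measure $\lambda$. We observe the field on a set $S\subset V$ of $n$ sites. A probability density $g$ with respect to $\lambda$ is identified with its law, and $g^n(F)$ denotes the mean of $F$ under an i.i.d. sample from $g$.

In regression, the data are $(X_v,Y_v)=(X(Z_v),Y(Z_v))$, where $X:E\to\mathbb R^d$ and $Y:E\to\mathbb R$ are measurable. For the k-NN results we suppose that $|Y|\le M$ and that the law $\lambda_X$ of $X$ under $\lambda$ has a Lebesgue density. The estimate $m_n(x)$ is the average of the $Y_v$ over the $k$ sites of $S$ whose $X_v$ are nearest to $x$. Ties have probability zero in all the models to which we apply it. The classical conditions on $k$ are
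$$k\to\infty,\qquad k/n\to0. \tag{1.1}$$
For a regression function $m$, put
$$J_n=\int|m_n-m|\,d\lambda_X .$$

## 2. Dependence conditions.

We suppose that the conditional law of $Z_v$, given all the other sites, has a jointly measurable density $p_v(w\mid z)$ with respect to $\lambda$. It does not depend on $z_v$. Our assumptions are that, for some finite $B\ge2$ and $D\ge1$,
$$1/B\le p_v(w\mid z)\le B, \tag{2.1}$$
and
$$|p_v(w\mid z)-p_v(w\mid z')|\le c_{uv}\quad\text{if }z,z'\text{ differ only at }u, \tag{2.2}$$
where $c_{uv}=c_{vu}\ge0$, $c_{vv}=0$ and $\sum_u c_{uv}\le D$.

Dobrushin's (1968) uniqueness condition asks that such a sum of influences be small. **Here $D$ is any finite number.** The following fields satisfy the assumptions.

**Markov fields.** On a graph with degrees at most $\Delta$, condition (2.1) implies (2.2) with $D=B\Delta$.

**Gibbs fields.** Consider a Gibbs field (see Georgii (2011)) whose potential satisfies
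$$J=\sup_v\sum_{A\ni v}|A|\,\|\Phi_A\|_\infty<\infty .$$
Then $B=2e^{2J}$ is admissible. A change at $u$ changes $\log p_v$ by at most $4\sum_{A\ni u,v}\|\Phi_A\|_\infty$, so $D=1+4BJ$ is admissible. Long-range and mean-field interactions are included, at any temperature and in any phase.

**Noisy observations.** Adding an i.i.d. noise coordinate at each site does not change $B$ or $D$. Thus the data may come from a hidden field through any noise kernel.

**Windows.** In a Gibbs field, disjoint windows of $\ell$ sites may be treated as single sites, the remaining sites being padded with independent coordinates. This multiplies $J$ by at most $\ell$.

By (2.1), the error $J_n$ is within a factor $B$ of the $L_1$ error under the law of any $X_v$. From now on, $C$ denotes a constant that depends only on $B$ and $D$ and may change from line to line.

## 3. Preliminary definitions and lemmas:

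**Definition 1:** A measurable function on $E^n$ is *symmetric* if it is invariant under permutations of its arguments. A symmetric function is *$A$-local*, for a measurable $A\subset E$, if it is unchanged when an argument outside $A$ is replaced by another point outside $A$. Both properties are preserved when some arguments are fixed.

**Definition 2:** Two sequences of laws are *mutually contiguous* if the same sequences of events have probability tending to zero under both.

Put $\varphi(b)=b\log(e/b)$ on $[0,1]$, with $\varphi(0)=0$. This function is increasing and concave. In particular, if $b,b'\in[0,1]$ and $b\le Lb'$ with $L\ge1$, then $\varphi(b)\le L\varphi(b')$.

The first lemma is an analogue of the level-two inequality for Boolean functions (Talagrand (1996)).

**Lemma 3.1:** Let $r\ge2$, let $F:E^r\to[0,1]$ be symmetric, and let $q_3,\dots,q_r\ge1/B$ be probability densities. Suppose that $|\kappa|\le1$ on $E^2$ and that $\kappa$ has integral zero in each variable. Put
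$$I=\int F\,\kappa(w_1,w_2)\prod_{i\ge3}q_i(w_i)\,d\lambda^r,\qquad b=\int F\prod_{i\ge3}q_i(w_i)\,d\lambda^r.$$
Then $|I|\le C\varphi(b)/r$. If $F$ is $A$-local, then also $|I|\le C\lambda(A)/r$.

**Proof:** Draw $w_1,w_2$ from $\lambda$ and call them free. Independently for each $i\ge3$, with probability $1/B$ draw $w_i$ from $\lambda$ and call it free. Otherwise draw it from the density $(Bq_i-1)/(B-1)$. The number of free points is $N=2+\mathrm{Bin}(r-2,1/B)$. Given the free indices and the other points, the free points are i.i.d. By symmetry,
$$b=EF,\qquad I=E(FU),\qquad U=\frac1{N(N-1)}\sum_{i\ne j\text{ free}}\kappa(w_i,w_j).$$

For centered i.i.d. variables and $p\ge2$, symmetrization and Khintchine's inequality give
$$\Big\|\frac1l\sum_{i\le l}W_i\Big\|_p\le2\sqrt{p/l}\,\|W_1\|_p.$$
Condition on the free indices. Split them into sets $T,T'$ of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Applying the last inequality in each of the two groups of variables, we get
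$$\Big\|\frac1{|T||T'|}\sum_{i\in T,\,j\in T'}\kappa(w_i,w_j)\Big\|_p\le\frac{4p}{\sqrt{|T||T'|}}\le\frac{12p}N.$$
The variable $U$ is the average of these quantities over all splits, so it satisfies the same conditional bound. Also $|U|\le1$, and Chernoff's bound gives $P(N<r/(2B))\le e^{-r/(8B)}$. Hence
$$\|U\|_p\le24Bp/r+e^{-r/(8Bp)}\le32Bp/r.$$
Hölder's inequality gives $|I|\le b^{1-1/p}\|U\|_p$. If $b=0$, then $I=0$. Otherwise take $p=2\log(e/b)$ to obtain the first assertion.

For the second, we may assume $\alpha=\lambda(A)\le1/2$. Collapse $A^c$ to one point in each variable, and replace $\kappa$ by its conditional expectation $\bar\kappa$ given the collapsed variables. This preserves $I$ and the zero integrals. These integrals show that $|\bar\kappa|\le2\alpha$ outside $A\times A$, so $\|\bar\kappa\|_2\le3\alpha$. Terms of $U$ belonging to different unordered pairs are orthogonal. Therefore
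$$|I|\le E|U|\le2\|\bar\kappa\|_2\,E(1/N)\le C\alpha/r.\qquad\blacksquare$$

When the sites of $S$ are numbered $1,\dots,n$, define, for $t<s$,
$$d_{ts}=\sum_{l\ge1}\ \sum_{t=i_0<i_1<\dots<i_l=s}c_{i_0i_1}\cdots c_{i_{l-1}i_l},\qquad H_t=\sum_{s>t}d_{ts}.$$

**Lemma 3.2:** The sites can be numbered so that $H_t\le C(n-t+1)/n$ for all $t$.

**Proof:** We use the maximal cut argument of Lovász (1966). Split a set into two parts so that the total weight $c_{uv}$ between them is maximal. Moving one site cannot increase this weight. Thus, of the weight joining a site to the set, at most half lies in its own part.

Split $S$ repeatedly in this way, always listing the smaller part first and allowing empty parts. At depth $j$ there are $2^j$ consecutive parts. Their internal row sums are at most $2^{-j}D$, and the last part has at least $2^{-j}n$ sites.

Choose $L=2^{j_0}\in[2D,4D)$. Let $H^{(i)}$ be the largest $H_t$ in the last $i$ parts of depth $j_0$, with $H^{(0)}=0$. The identity $H_t=\sum_{s>t}c_{ts}(1+H_s)$ gives
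$$H^{(i)}\le D+\tfrac12H^{(i)}+DH^{(i-1)}.$$
After $L$ steps we obtain $\max_tH_t\le C$. This proves the lemma when $r=n-t+1>n/L$.

Otherwise choose $j\ge j_0$ with $2^{-j-1}n<r\le2^{-j}n$. The sites $t,\dots,n$ lie in the last part of depth $j$, and so
$$H_t\le\sum_{l\ge1}(2^{-j}D)^l\le4Dr/n.\qquad\blacksquare$$

The last lemma is the inequality of Devroye et al. (1994). We repeat their argument to check its uniformity.

**Lemma 3.3:** Fix $m$ with $|m|\le M$. Let $\mathcal P_m$ be the set of densities $1/B\le g\le B$ under which $E(Y\mid X)=m(X)$. Under (1.1), for every $\varepsilon>0$ there is $c>0$ such that, for large $n$,
$$\sup_{g\in\mathcal P_m}g^n(J_n>\varepsilon)\le e^{-cn}.$$

**Proof:** Let $\rho$ be the law of $X$ under $g$. Let $S_x$ be the smallest closed ball centered at $x$ with $\rho(S_x)=k/n$. The cone lemma (Györfi et al. (2002), Lemma 6.2) gives $\rho\{x:x'\in S_x\}\le\gamma_dk/n$ for all $x'$, where $\gamma_d$ depends only on $d$. For $h=Y$ and $h=1$, put
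$$R_h(x)=\frac1k\sum_ih(Z_i)1_{\{X_i\in S_x\}},\qquad T_h=\int|R_h-ER_h|\,d\rho.$$
The sample points in $S_x$ and the $k$ nearest neighbors form nested sets. Hence $|m_n-R_Y|\le M|R_1-1|$.

Moreover $|ER_Y(x)-m(x)|\le B^2\omega_n(x)$. Here $\omega_n(x)$ is the supremum of the $\lambda_X$-averages of $|m-m(x)|$ over balls centered at $x$ with mass in $(0,Bk/n]$. Therefore
$$J_n\le B(T_Y+MT_1)+B^4\int\omega_n\,d\lambda_X.$$
The last term does not depend on $g$, and tends to zero by the differentiation theorem and dominated convergence. Finally $ET_h\le\|h\|_\infty/\sqrt k$, and one observation changes $T_h$ by at most $2\gamma_d\|h\|_\infty/n$. The bounded differences inequality of McDiarmid (1989) completes the proof. $\blacksquare$

## 4. Main results.

Denote
$$\hat\nu(w)=\frac1n\sum_{v\in S}p_v(w\mid Z),\qquad\mu(w)=E\hat\nu(w).$$
Thus $\mu$ is the average marginal law of the observations.

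**Theorem 1:** Suppose that (2.1) and (2.2) hold. There is $\theta=\theta(B,D)\in(0,1]$ with the following property. For every set $S$ of $n$ sites there are, on an extension of the probability space, a $\sigma$-algebra $\mathcal G$ and a $\mathcal G$-measurable density $\nu$ such that:

(a) Almost surely, for all symmetric $F:E^n\to[0,1]$,
$$E[F(Z_S)\mid\mathcal G]\le e\,\big(\nu^n(F)\big)^\theta,\qquad \nu^n(F)\le e\,\big(E[F(Z_S)\mid\mathcal G]\big)^\theta. \tag{4.1}$$

(b) If $F$ is also $A$-local, then
$$\big|E[F(Z_S)\mid\mathcal G]-\nu^n(F)\big|\le C\lambda(A).$$

(c) The density $\nu$ is a mixture of the densities $p_v(\cdot\mid z)$, and $E|\nu(w)-\hat\nu(w)|^4\le C/n^2$ for every $w$.

Along any sequence of fields and sets with the same $B$ and $D$, the shuffled sample is therefore mutually contiguous with a mixture of i.i.d. samples. Up to the power $\theta$, long-range dependence affects symmetric statistics only through $\nu$.

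The next theorem measures the cost of replacing $\nu$ by $\mu$. Let $K$ be the Kullback–Leibler divergence of the law of the uniformly shuffled sample from $\mu^n$. Define the susceptibilities
$$\chi_0=\sup_{|f|\le1}\frac1n\mathrm{Var}\sum_{v\in S}f(Z_v),\qquad \chi_1=\sup_w\frac1n\mathrm{Var}\sum_{v\in S}p_v(w\mid Z).$$

**Theorem 2:** Suppose that (2.1) and (2.2) hold.

(a) We have
$$\chi_0/4-1\le K\le C(1+\chi_1).$$
If $\chi_1$ stays bounded, the shuffled sample and the i.i.d. sample from $\mu$ are mutually contiguous.

(b) For every $A$-local $F:E^n\to[0,1]$,
$$|EF(Z_S)-\mu^n(F)|\le C\sqrt{(1+\chi_1)\lambda(A)}.$$

For regression, take a sequence of sets $S$ of strictly increasing sizes $n$. We consider two models.

**(M1)** Every law $p_v(\cdot\mid z)$ has the same regression function $m$. The sets $S$ are arbitrary.

**(M2)** The field is stationary and ergodic on $\mathbb Z^N$, the sets $S$ are the cubes $\{1,\dots,r\}^N$, and $m(x)=E(Y_0\mid X_0=x)$.

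Model (M1) holds when responses are drawn independently, through a fixed kernel, from a field of covariates. It also holds for spatial autoregression on disjoint windows of a Gibbs field with a translation invariant potential of finite range. There $Y$ is a function of the central value and $X$ lists the values at all sites that interact with the center.

**Theorem 3:** Suppose that (2.1) and (2.2) hold.

(a) Let $L_n\ge0$ be any symmetric function of the sample, for example the error of an estimate. Under (M1),
$$P(L_n>\varepsilon)\le e\,\Big(\sup_{g\in\mathcal P_m}g^n(L_n>\varepsilon)\Big)^\theta.$$
Under (M2), if $\mu^n(L_n>\varepsilon)$ decays exponentially in $n$ for every $\varepsilon>0$, then $L_n\to0$ with probability one.

(b) Under either model, (1.1) implies $J_n\to0$ with probability one. Under (M1), $P(J_n>\varepsilon)$ also decays exponentially in $n$.

(c) For every $x$ and $k$, the laws of $m_n(x)$ under the field and under $\mu^n$ differ in total variation by at most
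$$C\sqrt{(1+\chi_1)(k+\log n)/n}.$$

Part (a) includes estimates tuned by leave-one-out cross validation. Under (M1), it preserves every rate in probability that is uniform over $\mathcal P_m$. For example, let $\lambda_X$ be uniform on a cube and let $m$ be Lipschitz. The i.i.d. squared $L_2$ risk is $O(1/k+(k/n)^{2/d})$ on $\mathcal P_m$ (see Györfi et al. (2002), Chapter 6). With $k\asymp n^{2/(d+2)}$, the squared error on the field is thus $O_P(n^{-2/(d+2)})$, at every temperature. Part (c) transfers any i.i.d. limit law at a point whenever its bound tends to zero.

## 5. Proof:

**Proof of Theorem 1:** Number the sites of $S$ as in Lemma 3.2.

*Step 1. Construction of $\nu$.* Let $Z^0$ have the law of the field. For $t=1,\dots,n$, obtain $Z^t$ from $Z^{t-1}$ by replacing the value at site $t$ with a new draw $\xi_t$ from $p_t(\cdot\mid Z^{t-1})$. This is one sweep of the Gibbs sampler.

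Every $Z^t$ has the law of the field. We may therefore extend the original probability space so that $Z^n=Z$. Then $Z_S=(\xi_1,\dots,\xi_n)$. Put
$$\mathcal G=\sigma(Z^0),\qquad \nu(w)=\frac1n\sum_{t=1}^nE\big[p_t(w\mid Z^{t-1})\mid Z^0\big]. \tag{5.1}$$
This is a mixture of the required form.

In Steps 2 to 5 we fix an arbitrary value of $Z^0$. All conditional laws are defined by the sampling kernels, so the estimates hold for all $F$ simultaneously. Parts (a) and (b) are immediate for $n=1$, so let $n\ge2$ in these steps.

*Step 2. Influence of one draw.* For $s>t\ge0$, let $q_{s,t}$ be the conditional density of $\xi_s$ given $\xi_1,\dots,\xi_t$. It is the conditional mean of $p_s(\cdot\mid Z^{s-1})$, so it lies in $[1/B,B]$. We claim that, for $t\ge1$,
$$\text{changing }\xi_t\text{ changes }q_{s,t}(w)\text{ by at most }d_{ts}. \tag{5.2}$$

Run the two continuations together, with a maximal coupling at each step. Let $e_s$ be the probability that they differ at site $s$. By (2.2), the two densities used at step $s$ differ at any $w$, in mean absolute value, by at most
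$$c_{ts}+\sum_{t<u<s}e_uc_{us}.$$
The same quantity bounds $e_s$. Since $d_{ts}=c_{ts}+\sum_{t<u<s}d_{tu}c_{us}$, induction proves (5.2).

*Step 3. Removal of the dependence.* We use a replacement scheme of Lindeberg's type. Let
$$a_t=EF(\xi_1,\dots,\xi_t,\eta_{t+1},\dots,\eta_n),$$
where, given $\xi_1,\dots,\xi_t$, the $\eta_s$ are independent with densities $q_{s,t}$. Then $a_n=a_{n-1}=E[F(Z_S)\mid\mathcal G]$, while $a_0$ involves only independent variables.

Fix $1\le t<n$ and $\xi_1,\dots,\xi_{t-1}$. Write $g=q_{t,t-1}$. For $s>t$, write $q_s=q_{s,t-1}$, and let $q_s^w$ be $q_{s,t}$ when $\xi_t=w$. Put $h_s^w=q_s^w-q_s$. The tower property and (5.2) give
$$|h_s^w|\le d_{ts},\qquad\int h_s^w\,d\lambda=0,\qquad\int g(w)h_s^w(w')\,\lambda(dw)=0. \tag{5.3}$$

Let $b$ and $b'$ be the integrals of $F(\xi_1,\dots,\xi_{t-1},w,w_{t+1},\dots,w_n)$ against the two densities
$$g(w)\prod_{s>t}q_s(w_s)\qquad\text{and}\qquad g(w)\prod_{s>t}q_s^w(w_s). \tag{5.4}$$
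Thus $Eb=a_{t-1}$ and $Eb'=a_t$. Expand the second product and group its terms by the first two factors $h$ that occur. With all indices larger than $t$, this gives
$$\prod_sq_s^w-\prod_sq_s=\sum_sh_s^w\prod_{u\ne s}q_u+\sum_{s<s'}h_s^wh_{s'}^w\prod_{u<s',\,u\ne s}q_u\prod_{u>s'}q_u^w. \tag{5.5}$$

To a term of the first sum we apply Lemma 3.1 with $r=n-t+1$ and the kernel $g(w)h_s^w(w_s)$. By (5.3), this kernel has zero integrals and is bounded by $Bd_{ts}$.

For a term of the second sum we first fix $w$. We apply the lemma with $r=n-t$ and the kernel $h_s^w(w_s)h_{s'}^w(w_{s'})$, which is bounded by $d_{ts}d_{ts'}$. We then integrate against $g(w)$, using the concavity of $\varphi$.

In both cases the argument of $\varphi$ is the integral of $F$ against the density obtained by replacing the kernel by 1. Both $q_u^w/q_u$ and $q_u/q_u^w$ are at most $1+Bd_{tu}$. So this density is at most $B^2e^{BH_t}\le C$ times each of the densities (5.4). Lemma 3.2 now gives
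$$|b'-b|\le C\,\frac{H_t+H_t^2}{n-t+1}\,\varphi(\min(b,b'))\le\frac Cn\,\varphi(\min(b,b')).$$
Averaging over $\xi_1,\dots,\xi_{t-1}$ and using Jensen's inequality, we get
$$|a_t-a_{t-1}|\le\frac{C_1}n\,\varphi(\min(a_{t-1},a_t)), \tag{5.6}$$
with $C_1=C_1(B,D)$. If $F$ is $A$-local, the second assertion of Lemma 3.1 gives, by the same computation,
$$|a_t-a_{t-1}|\le C\lambda(A)/n. \tag{5.7}$$

*Step 4. Equalization of the laws.* Write $f_s=q_{s,0}$, so that $\nu=n^{-1}\sum_sf_s$. For $0\le\tau\le1$, put
$$f_s^\tau=(1-\tau)f_s+\tau\nu,\qquad\psi(\tau)=\int F\prod_sf_s^\tau(w_s)\,d\lambda^n.$$
Then $\psi(0)=a_0$ and $\psi(1)=\nu^n(F)$.

Differentiate and substitute $\nu-f_s=n^{-1}\sum_{s'}(f_{s'}-f_s)$. Combine the terms $(s,s')$ and $(s',s)$, exchanging $w_s$ and $w_{s'}$ in the latter by the symmetry of $F$. We obtain
$$\psi'(\tau)=\frac{1-\tau}n\sum_{s<s'}\int F\,(f_{s'}-f_s)(w_s)\,(f_{s'}-f_s)(w_{s'})\prod_{u\ne s,s'}f_u^\tau(w_u)\,d\lambda^n.$$
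Lemma 3.1 applies to each integral with $r=n$. The kernel is bounded by $B^2$, and the argument of $\varphi$ is at most $B^2\psi(\tau)$. Hence
$$|\psi'(\tau)|\le C\varphi(\psi(\tau)). \tag{5.8}$$
For $A$-local $F$ we get $|\psi'(\tau)|\le C\lambda(A)$. Together with (5.7), this proves (b).

*Step 5. Proof of (a).* All the joint densities used above lie between $B^{-n}$ and $B^n$. So the means of $F$ are either all zero or all positive, and we may assume the latter. Put $\ell(a)=\log(e/a)$, which is at least 1.

Since $|\log a-\log a'|\le|a-a'|/\min(a,a')$, inequality (5.6) yields
$$|\ell(a_t)-\ell(a_{t-1})|\le\frac{C_1}n\max\{\ell(a_t),\ell(a_{t-1})\}.$$
If $n\ge2C_1$, it follows that $|\log\ell(a_t)-\log\ell(a_{t-1})|\le2C_1/n$. By (5.8), the derivative of $\log\ell(\psi(\tau))$ is bounded in absolute value by $C$. Therefore
$$\big|\log\ell(a_n)-\log\ell(\nu^n(F))\big|\le C_2(B,D). \tag{5.9}$$
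If $n<2C_1$, the two values of $\ell$ differ by at most $2n\log B$, so (5.9) still holds after enlarging $C_2$.

Take $\theta=e^{-C_2}$. Each of the two values of $\ell$ is at least $\theta$ times the other, which gives (4.1).

*Step 6. Proof of (c).* Let $Z^0$ be random again. We use a forward and backward martingale decomposition, an idea of Lyons and Zheng (1988).

Let $G_s$ be bounded measurable functions of the configuration such that a change at site $s$ changes $G_s$ by at most $D$. Let $\bar G_s$ be the average of $G_s$ over site $s$ with respect to $p_s$. It has the same value at $Z^{s-1}$ and at $Z^s$, so
$$G_s(Z^s)-G_s(Z^{s-1})=(G_s-\bar G_s)(Z^s)-(G_s-\bar G_s)(Z^{s-1}).$$
The first terms on the right are martingale differences. The sequence $(Z^s)$ is Markov and each pair $(Z^{s-1},Z^s)$ is exchangeable. Hence the second term has mean zero given $Z^s,\dots,Z^n$, and these terms are martingale differences in reversed time. All the terms are bounded by $D$. Azuma's inequality gives
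$$\Big\|\sum_s\big(G_s(Z^s)-G_s(Z^{s-1})\big)\Big\|_4\le C\sqrt n. \tag{5.10}$$

Let $\hat\nu^0$ be $\hat\nu$ computed from $Z^0$. With $G_s=\sum_{t>s}p_t(w\mid\cdot)$, the sum in (5.10) equals
$$\sum_tp_t(w\mid Z^{t-1})-n\hat\nu^0(w).$$
Conditioning on $Z^0$ and using (5.1), we obtain $\|\nu(w)-\hat\nu^0(w)\|_4\le C/\sqrt n$. With $G_s=\sum_tp_t(w\mid\cdot)$, the sum equals $n(\hat\nu(w)-\hat\nu^0(w))$. The triangle inequality completes the proof. $\blacksquare$

**Proof of Theorem 2:** Put $\delta=\int(\nu-\mu)^2d\lambda$. By Theorem 1(c),
$$E(\nu(w)-\mu(w))^2\le C(1+\chi_1)/n,\qquad nE\delta\le C(1+\chi_1). \tag{5.11}$$
Both $\chi^2$ divergences between $\nu$ and $\mu$ are at most $B\delta$. For $0\le F\le1$, the Cauchy–Schwarz inequality gives
$$\nu^n(F)^2\le e^{Bn\delta}\mu^n(F),\qquad\mu^n(F)^2\le e^{Bn\delta}\nu^n(F). \tag{5.12}$$
If $\chi_1$ is bounded, then $n\delta$ is bounded in probability. Mutual contiguity follows from (4.1) and (5.12), applied to the symmetrized indicator of an event.

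Let $R$ be the conditional density of the shuffled sample given $\mathcal G$, with respect to $\mu^n$. It is symmetric, and $\mu^n(\log R>t)\le e^{-t}$. By (4.1) and (5.12),
$$P(\log R>Bn\delta+t\mid\mathcal G)\le e^{1-\theta t/2}.$$
Thus $E(\log R\mid\mathcal G)\le Bn\delta+2e/\theta$. Convexity of the divergence and (5.11) give the upper bound on $K$.

For the lower bound, let $|f|\le1$ and $\zeta=n^{-1/2}\sum_{v\in S}(f(Z_v)-\mu(f))$. Under $\mu^n$, Hoeffding's lemma shows that $\zeta$ is sub-Gaussian with parameter 1, so $\mu^n(e^{\zeta^2/4})\le\sqrt2$. The entropy inequality gives $E\zeta^2/4\le K+\log\sqrt2$. This proves (a).

For (b), we may assume $\lambda(A)\le1/2$. Collapse $A^c$ to a point. The $\chi^2$ divergence of the collapsed $\nu$ from the collapsed $\mu$ is
$$\int_A\frac{(\nu-\mu)^2}\mu\,d\lambda+\frac{(\nu(A)-\mu(A))^2}{\mu(A^c)}\le3B\int_A(\nu-\mu)^2d\lambda.$$
This also bounds their Kullback–Leibler divergence. Pinsker's inequality for the products and (5.11) give
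$$E|\nu^n(F)-\mu^n(F)|\le C\sqrt{(1+\chi_1)\lambda(A)}.$$
It remains to apply Theorem 1(b). $\blacksquare$

**Proof of Theorem 3:** (a) A mixture of laws with regression function $m$ has regression function $m$. Under (M1), we therefore have $\nu\in\mathcal P_m$, and (4.1) gives the assertion.

Under (M2), the multiparameter ergodic theorem gives $\hat\nu(w)\to\mu(w)$ almost surely, for almost every $w$. By Fubini's theorem and boundedness, $\int(\hat\nu-\mu)^2d\lambda\to0$ almost surely. Construct the densities $\nu$ for all the cubes on one probability space. Theorem 1(c) gives
$$E\Big(\int(\nu-\hat\nu)^2d\lambda\Big)^2\le C/n^2.$$
The Borel–Cantelli lemma then shows that $\delta\to0$ almost surely.

If $\mu^n(L_n>\varepsilon)\le e^{-cn}$, inequalities (4.1) and (5.12) yield
$$P\big(L_n>\varepsilon,\ \delta\le c/(2B)\big)\le e^{1-\theta cn/4}.$$
A second application of the Borel–Cantelli lemma proves (a).

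(b) Apply (a) and Lemma 3.3 with $L_n=J_n$. Under (M2), note that $\mu\in\mathcal P_m$.

(c) Put $\alpha=8B(k+\log n)/n$. We may assume $\alpha<1$. Let $A$ be the inverse image under $X$ of a ball centered at $x$ with $\lambda_X$-mass $\alpha$. By Chernoff's bound, the probability under $\mu^n$ that $A$ contains fewer than $k$ observations is at most $1/n$.

For a Borel set $H$, let $F$ be the indicator that $A$ contains at least $k$ observations, that their distances to $x$ are distinct, and that $m_n(x)\in H$. This function is $A$-local. By Theorem 2(b),
$$P(m_n(x)\in H)\ge EF\ge\mu^n(m_n(x)\in H)-\frac1n-C\sqrt{(1+\chi_1)\alpha}.$$
Since $H$ is arbitrary, the proof is complete. $\blacksquare$

## 6. Examples.

The first three examples show that none of the bounds in Section 2 can be dropped from Theorem 1. In each, a symmetric event has probability tending to one for the field and tending to zero uniformly over **all** i.i.d. laws.

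**Example 1 (the lower bound in (2.1)).** Let $E=\{-1,1\}$ with uniform $\lambda$, and take a deterministic configuration with sum zero. The conditional densities are at most 2 and all influences vanish. Under every i.i.d. law, the sum is zero with probability $O(n^{-1/2})$.

**Example 2 (the upper bound in (2.1)).** Divide $[0,1]$ into $n$ equal intervals $I_v$. Let the $Z_v$ be independent with densities $\frac12+\frac n21_{I_v}$. The expected fraction of empty intervals tends to $e^{-1/2}/2<1/3$. Under any i.i.d. law, convexity shows that it is at least $(1-1/n)^n$, which tends to $e^{-1}>1/3$. By the bounded differences inequality, the event that fewer than $n/3$ intervals are empty has the stated property.

**Example 3 (the bound on $D$).** On $\{-1,1\}^n$, take probabilities proportional to $e^{-h(T)}$, where
$$T=\sum_vz_v,\qquad h(T)=\sqrt{1+bT^2/n},$$
and $b\le n$ tends to infinity as slowly as we wish. Since $|h'|\le1$ and $|h''|\le b/n$, the constant $B$ stays bounded and $D=O(b)$.

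Relative to the uniform law, the normalizing constant is at least $cb^{-1/2}$ for an absolute $c>0$. Hence
$$P(|T|>\sqrt n\,b^{-1/4})\le c^{-1}b^{1/2}e^{-b^{1/4}}\to0.$$
Under i.i.d. laws, the complementary event has probability tending to zero uniformly. This follows from the bound $O(n^{-1/2})$ on binomial probabilities when the parameter lies in $[1/4,3/4]$, and from Chebyshev's inequality otherwise.

**Example 4 (the density $\nu$ must be random).** Consider the Ising model on $\mathbb Z^2$, observed on squares. Below the critical temperature, take the equal mixture of the two pure phases. The sample mean has two possible limits, each with probability $1/2$. So the sample is not contiguous to any sequence of i.i.d. laws.

At the critical temperature the field is ergodic, but correlations decay like $|v|^{-1/4}$ (McCoy and Wu (1973)). Then $\chi_0$, and hence $K$, grows at least like $n^{7/8}$. In both cases Theorem 1 holds with constants independent of $n$. If covariates are noisy observations of the spins and responses are drawn from the covariates through a fixed kernel, Theorem 3 preserves the uniform i.i.d. regression rates.

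## 7. Conclusion.

Under two bounds on its one-site conditional laws, a random field is comparable with a mixture of i.i.d. samples on all symmetric events. Exponential inequalities and rates can then be transferred by one argument, also at a phase transition. In particular, the k-NN estimate converges almost surely in models (M1) and (M2) under the classical conditions (1.1).

We have not optimized $\theta$, and the value given by the proof is very small. Condition (2.1) excludes hard constraints and unbounded interactions, such as those of Gaussian autoregressions. Windows must be disjoint. It would be useful to find moment conditions that can replace (2.1).

## Reference.

- Al-shakh, D. A., Deribati, M., Younso, A., Almost sure convergence of the k-NN regression estimate under mixing condition, Arab Journal of Sciences and Research Publishing 8(1) (2022) 102–116.
- Austin, T., The structure of low-complexity Gibbs measures on product spaces, Ann. Probab. 47 (2019) 4002–4023.
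- Besag, J., Spatial interaction and the statistical analysis of lattice systems, J. Roy. Statist. Soc. B 36 (1974) 192–236.
- Biau, G., Cadre, B., Nonparametric spatial prediction, Stat. Inference Stoch. Process. 7 (2004) 327–349.
- Chatterjee, S., Estimation in spin glasses: a first step, Ann. Statist. 35 (2007) 1931–1946.
- Christandl, M., König, R., Renner, R., Postselection technique for quantum channels with applications to quantum cryptography, Phys. Rev. Lett. 102 (2009) 020504.
- Comets, F., On consistency of a class of estimators for exponential families of Markov random fields on the lattice, Ann. Statist. 20 (1992) 455–468.
- Devroye, L., Györfi, L., Krzyżak, A., Lugosi, G., On the strong universal consistency of nearest neighbor regression function estimates, Ann. Statist. 22 (1994) 1371–1385.
- Diaconis, P., Freedman, D., Finite exchangeable sequences, Ann. Probab. 8 (1980) 745–764.
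- Dobrushin, R. L., The description of a random field by means of conditional probabilities and conditions of its regularity, Theory Probab. Appl. 13 (1968) 197–224.
- Eldan, R., Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations, Geom. Funct. Anal. 28 (2018) 1548–1596.
- Georgii, H.-O., Gibbs Measures and Phase Transitions, 2nd ed., de Gruyter (2011).
- Györfi, L., Kohler, M., Krzyżak, A., Walk, H., A Distribution-Free Theory of Nonparametric Regression, Springer (2002).
- Hallin, M., Lu, Z., Tran, L. T., Local linear spatial regression, Ann. Statist. 32 (2004) 2469–2500.
- Han, Y., Niles-Weed, J., Approximate independence of permutation mixtures, arXiv:2408.09341 (2024).
- Harchaoui, Z., Liu, L., Pal, S., Asymptotics of entropy-regularized optimal transport via chaos decomposition, arXiv:2011.08963 (2020).
- Lovász, L., On decomposition of graphs, Studia Sci. Math. Hungar. 1 (1966) 237–238.
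- Lyons, T. J., Zheng, W., A crossing estimate for the canonical process on a Dirichlet space and a tightness result, Astérisque 157–158 (1988) 249–271.
- Mack, Y. P., Local properties of k-NN regression estimates, SIAM J. Algebraic Discrete Methods 2 (1981) 311–323.
- McCoy, B. M., Wu, T. T., The Two-Dimensional Ising Model, Harvard University Press (1973).
- McDiarmid, C., On the method of bounded differences, Surveys in Combinatorics, Cambridge University Press (1989) 148–188.
- Neumann, M. H., Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations, Ann. Statist. 26 (1998) 2014–2048.
- Nobel, A. B., Limits to classification and regression estimation from ergodic processes, Ann. Statist. 27 (1999) 262–273.
- Stone, C. J., Consistent nonparametric regression, Ann. Statist. 5 (1977) 595–645.
- Talagrand, M., How much are increasing sets positively correlated?, Combinatorica 16 (1996) 243–258.
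- Tran, L. T., Kernel density estimation on random fields, J. Multivariate Anal. 34 (1990) 37–53.
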